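# A short proof of the convergence rates of accelerated gradient methods on the Grassmann and Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short common proof of X. Zhu's two convergence theorems for nonconvex accelerated gradient (AG) methods on the Grassmann and Stiefel manifolds. The proof rests on one observation: the two gradient steps of an iteration, if taken with equal stepsizes, differ by a known rotation. For the exponential-based algorithm on the Grassmann manifold, we obtain Zhu's bound from his stepsize condition and Lipschitz continuity of the gradient, without his two assumptions on normal balls. For the algorithm based on the Cayley transform, we obtain his bound with an improved constant under his assumptions on smoothness, stepsizes and the inverse retraction. A separate section shows that the assumptions on the inverse retraction can be dropped under a different, explicit restriction on the stepsizes.

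**Keywords:** Riemannian optimization, Grassmann manifold, Stiefel manifold, accelerated gradient, Cayley transform, potential function

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30

## 1 Introduction

This paper is concerned with the problem

$$f^*=\min_{x\in\mathcal M}f(x),\tag{1}$$

in which $f$ is differentiable and $\mathcal M$ is one of the manifolds

$$\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\},\qquad \mathrm{Gr}(n,p)=\{\mathrm{span}(X)\mid X\in\mathrm{St}(n,p)\}.$$

The geometry needed for (1) was worked out by Edelman, Arias and Smith [5], and the framework of retractions and vector transports is that of [1]. Wen and Yin [11] built an efficient gradient method on the Cayley transform. Matching vector transports appear in [13, 15].

Under Lipschitz-type assumptions, Riemannian gradient descent finds a gradient of norm $\mathcal O(1/\sqrt N)$ within $N$ steps [3]. Siegel [10] adapted Nesterov's method [9] to the Stiefel manifold. Criscitiello and Boumal [4] obtained a faster rate by accelerating in tangent spaces, at the price of an assumption on the Hessian. In Euclidean space, Ghadimi and Lan [6] proved the rate $\mathcal O(1/\sqrt N)$, for smooth nonconvex $f$ and suitable stepsizes, for the scheme

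$$x_k=(1-\lambda_k)y_{k-1}+\lambda_kz_{k-1},\quad y_k=x_k-\alpha_k\nabla f(x_k),\quad z_k=z_{k-1}-\beta_k\nabla f(x_k).\tag{2}$$

Zhu [14] carried (2) over to problem (1) in two ways and proved the corresponding rates in his Theorems 1 and 2. We know of no other proof of these theorems.

Our aim is to prove both theorems more simply. The algorithms, the lifting to the orthogonal group and the plan of bounding the gap between $y_k$ and $z_k$ recursively come from [14] and [6]. The proof differs from that of [14] in three places.

1. In [14], two parallel steps are compared by solving a matrix equation in a moving frame, which for the exponential requires an injectivity analysis. In the fixed frame, the two steps differ by the rotation that has just been used for extrapolation (Lemma 2). No equation has to be solved, and Assumptions 1 and 3 of [14] become unnecessary. For the exponential, this rotation is the classical transvection of a symmetric space [7].
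2. The perturbation analysis of [14, Lemma 6], with its two matrix Taylor expansions, is replaced by the resolvent identity. This also removes the explicit dimension factor from the constant.
3. The summation argument of [6], carried out twice in [14], unrolls a recursion, applies Jensen's inequality and interchanges a double sum. We use one inequality for a potential function, which serves both algorithms (Lemma 3). Potential functions are a standard device for gradient methods; see [2, 12].

No lemma of [14] or [6] is invoked. Beyond linear algebra, we use only the standard geometric facts stated in Section 2.

Section 3 recalls the algorithms, and Section 4 proves both theorems and their corollaries. Section 5, on which Section 4 does not depend, treats the Cayley algorithm without assumptions on the inverse retraction. Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic geometry of the Grassmann and Stiefel manifolds

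The facts in this subsection can be found in [5]. Let $\mathfrak{so}(n)$ be the space of skew-symmetric $n\times n$ matrices. For $n\times n$ matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\rm c}=\|\cdot\|_{\rm F}/\sqrt2$. Both norms are orthogonally invariant and satisfy $\|FGH\|\le\|F\|_2\|G\|\|H\|_2$.

Give $O(n)$ the metric $\|\cdot\|_{\rm c}$, and let $\pi:O(n)\to\mathcal M$ send a matrix to its first $p$ columns or to their span. For the canonical metric on $\mathcal M$, the map $\pi$ is a Riemannian submersion, so it does not increase lengths. It commutes with left multiplication by $O(n)$.

Represent $x\in\mathcal M$ by $X\in\mathrm{St}(n,p)$, and $\xi\in T_x\mathcal M$ by an $n\times p$ matrix, with $X^\top\xi=0$ in the Grassmann case. The horizontal lift of $\xi$ at any $Q\in\pi^{-1}(x)$ is $W_\xi Q$, where

$$W_\xi=(I-\tfrac12XX^\top)\xi X^\top-X\xi^\top(I-\tfrac12XX^\top)\in\mathfrak{so}(n).$$

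The canonical norm of $\xi$ is $\|\xi\|_{\rm c}=\|W_\xi\|_{\rm c}$. As in [14], we put $\|\xi\|_2:=\|W_\xi\|_2$. For $U\in O(n)$, the vector $U\xi\in T_{Ux}\mathcal M$ satisfies

$$W_{U\xi}=UW_\xi U^\top.\tag{3}$$

### 2.2 Retraction and vector transport

Both algorithms use maps of the form

$$R_x(\xi)=\phi(W_\xi)x,\qquad\mathcal T_\xi\zeta=\phi(W_\xi)\zeta\qquad(\xi,\zeta\in T_x\mathcal M),\tag{4}$$

where $\phi:\mathfrak{so}(n)\to O(n)$ commutes with orthogonal conjugation. By (3), $\mathcal T_\xi$ is an isometry.

The first choice is $\phi(A)=e^A$ with $\mathcal M=\mathrm{Gr}(n,p)$. Then $R$ is the exponential map, and $\mathcal T_\xi$ is parallel transport along $t\mapsto\exp_x(t\xi)$, $0\le t\le1$ [5].

The second choice, on either manifold, is the Cayley transform

$$\phi_{\rm ct}(A)=(I-\tfrac12A)^{-1}(I+\tfrac12A)=2(I-\tfrac12A)^{-1}-I.\tag{5}$$

It is a bijection from $\mathfrak{so}(n)$ onto the set of $V\in O(n)$ with $I+V$ invertible. Since $(I-\frac12A)^\top(I-\frac12A)=I+\frac14A^\top A$, the singular values of $I-\frac12A$ lie between $1$ and $(1+\frac14\|A\|_2^2)^{1/2}$. Subtracting two instances of (5) gives the resolvent identity

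$$A'-A=(I-\tfrac12A')\big(\phi_{\rm ct}(A')-\phi_{\rm ct}(A)\big)(I-\tfrac12A).\tag{6}$$

Infinitesimal forms of (6) are used in [8] to study conditioning.

**Lemma 1** *For either choice of $\phi$ and every $A\in\mathfrak{so}(n)$, the curve $t\mapsto\phi(tA)$ has speed at most $\|A\|$ in each of the two norms. Consequently, for every $x\in\mathcal M$,*

$$\mathrm{dist}(\phi(tA)x,\phi(t'A)x)\le|t-t'|\,\|A\|_{\rm c}.$$

*Proof.* The derivative is $Ae^{tA}$ or $(I-\frac t2A)^{-1}A(I-\frac t2A)^{-1}$, and the factors other than $A$ have spectral norm at most $1$. For the second claim, take $Q\in\pi^{-1}(x)$ and project the curve $\phi(tA)Q$ by $\pi$. □

Note that $AQ$ need not be horizontal. The bound holds at all points of $\mathcal M$ at once.

## 3 Accelerated gradient algorithms

Let $Y_0=Z_0\in\mathcal M$, $0<\alpha_k\le\beta_k$, $\lambda_1=1$, and $\lambda_k\in(0,1)$ for $k\ge2$. Writing $g_k=\nabla f(X_k)$, the iteration of [14] is

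$$\begin{aligned}\eta_k&=(1-\lambda_k)R_{Z_{k-1}}^{-1}(Y_{k-1}),&X_k&=R_{Z_{k-1}}(\eta_k),\\Y_k&=R_{X_k}(-\alpha_kg_k),&Z_k&=R_{Z_{k-1}}(-\beta_k\mathcal T_{\eta_k}^{-1}g_k).\end{aligned}\tag{7}$$

**Algorithm 1** is (7) on $\mathrm{Gr}(n,p)$ with $\phi(A)=e^A$.

**Algorithm 2** is (7) on $\mathrm{Gr}(n,p)$ or $\mathrm{St}(n,p)$ with $\phi=\phi_{\rm ct}$.

If $y$ has several preimages under $R_x$, then $R_x^{-1}(y)$ denotes one of least norm. In Algorithm 1 such a preimage always exists by compactness, and its norm is $\mathrm{dist}(x,y)$.

## 4 Convergence

Fix $N\ge1$. For $1\le k\le N$ put

$$\delta_k=\beta_k-\alpha_k,\qquad\tau_k=\prod_{i=2}^k(1-\lambda_i),\qquad w_k=\frac1{\tau_k}\sum_{i=k}^N\tau_i.$$

Given a smoothness constant $L>0$ and numbers $\kappa_k\ge0$, to be specified in each theorem, let

$$c_k=1-L\beta_k-\frac{L\kappa_k^2\delta_k^2w_k}{2\beta_k\lambda_k}.\tag{8}$$

The estimate to be proved is

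$$\min_{1\le k\le N}\|\nabla f(X_k)\|_{\rm c}^2\le\frac{f(Z_0)-f^*}{\sum_{k=1}^N\beta_kc_k}.\tag{9}$$

**Remark 1** We lift points to $O(n)$ by the convention of [14]. A matrix $Q_{Z_0}\in\pi^{-1}(Z_0)$ is fixed, and a point produced as $R_x(\xi)$ receives the lift $\phi(W_\xi)Q_x$.

The next two lemmas apply to both algorithms. The first concerns the point that $Y_k$ would be if the two stepsizes were equal.

**Lemma 2** *Let $\hat Y_k=R_{X_k}(-\beta_kg_k)$ and $U_k=\phi(W_{\eta_k})$. Then $Q_{\hat Y_k}=U_kQ_{Z_k}$, and hence $\hat Y_k=U_kZ_k$.*

*Proof.* We have $Q_{X_k}=U_kQ_{Z_{k-1}}$ and $\mathcal T_{\eta_k}^{-1}g_k=U_k^\top g_k$. By (3),

$$U_kQ_{Z_k}=U_k\,\phi(-\beta_kU_k^\top W_{g_k}U_k)\,Q_{Z_{k-1}}=\phi(-\beta_kW_{g_k})\,Q_{X_k}=Q_{\hat Y_k}.\qquad\square$$

**Lemma 3** *Suppose that for all $z\in\mathcal M$ and $\xi\in T_z\mathcal M$,*

$$\|\mathcal T_\xi^{-1}\nabla f(R_z(\xi))-\nabla f(z)\|_{\rm c}\le L\|\xi\|_{\rm c},\tag{10}$$

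$$f(R_z(\xi))\le f(z)+\langle\nabla f(z),\xi\rangle+\tfrac L2\|\xi\|_{\rm c}^2.\tag{11}$$

*Suppose also that numbers $r_k\ge0$ with $r_0=0$ satisfy*

$$\|\eta_k\|_{\rm c}\le r_{k-1},\qquad r_k\le(1-\lambda_k)r_{k-1}+\kappa_k\delta_k\|g_k\|_{\rm c}\qquad(1\le k\le N).\tag{12}$$

*If $c_1,\dots,c_N>0$, then (9) holds.*

*Proof.* The vector $\mathcal T_{\eta_k}^{-1}g_k$ has norm $\|g_k\|_{\rm c}$, and by (10) it is within $Lr_{k-1}$ of $\nabla f(Z_{k-1})$. As in [6], (11) therefore gives

$$\begin{aligned}f(Z_k)-f(Z_{k-1})&\le-\beta_k\|g_k\|_{\rm c}^2+L\beta_kr_{k-1}\|g_k\|_{\rm c}+\tfrac L2\beta_k^2\|g_k\|_{\rm c}^2\\&\le-\beta_k(1-L\beta_k)\|g_k\|_{\rm c}^2+\tfrac L2r_{k-1}^2.\end{aligned}$$

By (12) and convexity of the square,

$$r_k^2\le(1-\lambda_k)r_{k-1}^2+\frac{\kappa_k^2\delta_k^2}{\lambda_k}\|g_k\|_{\rm c}^2.$$

Add $\frac L2w_k$ times this inequality to the previous one. With $w_0=1$ we have $1+(1-\lambda_k)w_k=w_{k-1}$, so the potential $E_k=f(Z_k)+\frac L2w_kr_k^2$ satisfies

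$$E_k\le E_{k-1}-\beta_kc_k\|g_k\|_{\rm c}^2.$$

Since $E_0=f(Z_0)$ and $E_N\ge f^*$, summing over $k$ proves (9). □

For the corollaries we record one computation. Suppose that

$$\alpha_k=\frac1{2L},\qquad\lambda_k=\frac2{k+1},\qquad\alpha_k\le\beta_k\le(1+\varepsilon\lambda_k)\alpha_k.\tag{13}$$

Then $\tau_k=\frac2k-\frac2{k+1}$, so $w_k\le2/\lambda_k$, and (8) gives

$$c_k\ge\tfrac12(1-\varepsilon-\kappa_k^2\varepsilon^2).\tag{14}$$

### 4.1 Convergence of Algorithm 1

Of Assumptions 1–3 in [14], we need only the second.

**Assumption 1** *The function $f$ is differentiable, and parallel transport $P_\gamma^{z\leftarrow x}$ along minimizing geodesics $\gamma$ satisfies*

$$\|P_\gamma^{z\leftarrow x}\nabla f(x)-\nabla f(z)\|_{\rm c}\le L\,\mathrm{dist}(x,z).$$

Cutting a geodesic into minimizing pieces gives (10). Then (11) follows by integrating

$$\tfrac d{dt}f(R_z(t\xi))=\langle\mathcal T_{t\xi}^{-1}\nabla f(R_z(t\xi)),\xi\rangle\le\langle\nabla f(z),\xi\rangle+Lt\|\xi\|_{\rm c}^2\qquad(0\le t\le1).$$

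**Theorem 1** *Let Assumption 1 hold, and define $c_k$ by (8) with $\kappa_k=1$. If $c_1,\dots,c_N>0$, then Algorithm 1 satisfies (9).*

*Proof.* Let $r_k=\mathrm{dist}(Z_k,Y_k)$, so that $\|\eta_k\|_{\rm c}=(1-\lambda_k)r_{k-1}$. Use Lemma 2, and then Lemma 1 with $A=W_{\eta_k}$ and with $A=W_{g_k}$:

$$r_k\le\mathrm{dist}(Z_k,U_kZ_k)+\mathrm{dist}(\hat Y_k,Y_k)\le\|\eta_k\|_{\rm c}+\delta_k\|g_k\|_{\rm c}.$$

Thus (12) holds and Lemma 3 applies. □

These $c_k$ are exactly those of [14, Theorem 1].

**Corollary 1** *Under Assumption 1 and (13) with $\varepsilon=\frac14$, Algorithm 1 satisfies $\min_{k\le N}\|g_k\|_{\rm c}^2\le6L(f(Z_0)-f^*)/N$.*

*Proof.* By (14), $c_k\ge\frac{11}{32}$, so $\beta_kc_k\ge\frac1{6L}$. □

### 4.2 Convergence of Algorithm 2

Now $\phi=\phi_{\rm ct}$, and $\mathcal M$ is either manifold. The smoothness hypothesis is Assumption 5 of [14].

**Assumption 2** *The function $f$ is differentiable, and for all $z$ and $\xi$ it satisfies (11) and*

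$$\|\mathcal T_\xi^{-1}\nabla f(R_z(\xi))-\nabla f(z)\|_{\rm c}\le L\,\mathrm{dist}(R_z(\xi),z).$$

By Lemma 1, this implies (10).

The Cayley retraction on $O(n)$ is $\overline R_Q(AQ)=\phi_{\rm ct}(A)Q$. For points lifted as in Remark 1, its inverse is

$$\overline R_x^{-1}(y)=\phi_{\rm ct}^{-1}(Q_yQ_x^\top)\,Q_x.$$

The next hypothesis is Assumption 7 of [14], in the single case $t=\beta_k$, $t+\Delta t=\alpha_k$ in which it is applied there.

**Assumption 3** *There is $\Upsilon>0$ such that, for each $k$, the vectors $R_{Z_k}^{-1}(Y_k)$ and $R_{Z_k}^{-1}(\hat Y_k)$ exist and, whenever the right-hand sides are defined,*

$$\|R_{Z_k}^{-1}(\hat Y_k)\|_{\rm c}\le\|\overline R_{Z_k}^{-1}(\hat Y_k)\|_{\rm c},$$

$$\|R_{Z_k}^{-1}(Y_k)-R_{Z_k}^{-1}(\hat Y_k)\|_{\rm c}\le\Upsilon\,\|\overline R_{Z_k}^{-1}(Y_k)-\overline R_{Z_k}^{-1}(\hat Y_k)\|_{\rm c}.$$

**Theorem 2** *Let Assumptions 2 and 3 hold. Put $s_k=(1+\frac14\|\eta_k\|_2^2)^{1/2}$ and suppose that $\delta_ks_k\|g_k\|_2\le1$ for $1\le k\le N$. Define $c_k$ by (8) with any $\kappa_k\ge2\Upsilon s_k^2$. If $c_1,\dots,c_N>0$, then Algorithm 2 satisfies (9).*

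*Proof.* Let $r_k=\|R_{Z_k}^{-1}(Y_k)\|_{\rm c}$, so that $\|\eta_k\|_{\rm c}=(1-\lambda_k)r_{k-1}$. Put $A=W_{\eta_k}$ and $V_k=Q_{Y_k}Q_{Z_k}^\top$. By Lemma 2, the curve

$$t\mapsto\phi_{\rm ct}(-tW_{g_k})\,Q_{X_k}Q_{Z_k}^\top,\qquad\alpha_k\le t\le\beta_k,\tag{15}$$

runs from $V_k$ to $Q_{\hat Y_k}Q_{Z_k}^\top=U_k=\phi_{\rm ct}(A)$. Lemma 1 gives $\|V_k-U_k\|\le\delta_k\|g_k\|$ in both norms. In particular, $\|V_k-U_k\|_2\le1/s_k$.

By (5), the singular values of $I+U_k$ are at least $2/s_k$, so those of $I+V_k$ are at least $1/s_k$. Hence $V_k=\phi_{\rm ct}(A')$ for some $A'\in\mathfrak{so}(n)$, and $\|I-\frac12A'\|_2=2\|(I+V_k)^{-1}\|_2\le2s_k$. Now (6) yields

$$\|A'-A\|_{\rm c}\le2s_k^2\delta_k\|g_k\|_{\rm c}.$$

Since $\overline R_{Z_k}^{-1}(\hat Y_k)=AQ_{Z_k}$ and $\overline R_{Z_k}^{-1}(Y_k)=A'Q_{Z_k}$, Assumption 3 and the triangle inequality give

$$r_k\le\|A\|_{\rm c}+\Upsilon\|A'-A\|_{\rm c}\le\|\eta_k\|_{\rm c}+\kappa_k\delta_k\|g_k\|_{\rm c}.$$

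Thus (12) holds and Lemma 3 applies. □

This contains [14, Theorem 2]. That theorem requires $\delta_ks_k\|g_k\|_2\le\frac13$, and its $c_k$ is (8) with $\kappa_k=\sqrt2\varrho$, where

$$\varrho=\sup_{k\ge1}\frac{\sqrt{2n}\,\Upsilon(4+\|\eta_k\|_2^2)\|g_k\|_2}{2\|g_k\|_{\rm c}}.$$

We may assume $g_1,\dots,g_N\ne0$, as otherwise (9) is trivial. Then $\|g_k\|_{\rm c}\le\sqrt{n/2}\,\|g_k\|_2$ gives $\varrho\ge4\Upsilon s_k^2$, so this choice of $\kappa_k$ is admissible.

**Corollary 2** *Let Assumptions 2 and 3 hold with $4\le\varrho<\infty$. If $\delta_ks_k\|g_k\|_2\le1$ and (13) holds with $\varepsilon=\frac1{4\varrho}$, then Algorithm 2 satisfies $\min_{k\le N}\|g_k\|_{\rm c}^2\le5L(f(Z_0)-f^*)/N$.*

*Proof.* With $\kappa_k=\sqrt2\varrho$, (14) gives $c_k\ge\frac{13}{32}$, so $\beta_kc_k\ge\frac1{5L}$. □

The bound $\varrho\ge4$ is also used in the proof of [14, Corollary 2]. It holds there because Assumption 7 of [14], with $k=1$, $t=0$ and small $\Delta t$, forces $\Upsilon\ge1$ when $g_1\neq0$.

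## 5 An explicit stepsize rule for Algorithm 2

The proofs of Zhu's theorems are complete. As a supplement, we show that Assumption 3 can be dropped if $\delta_k\|g_k\|_{\rm c}\le\lambda_k$. This restriction differs from the one in Theorem 2, and we do not claim that either result implies the other.

The idea is to apply Lemma 3 with the gap measured by a determinant. If $A\in\mathfrak{so}(n)$ has nonzero eigenvalues $\pm\mathrm i\omega_j$, then $\|A\|_{\rm c}^2=\sum_j\omega_j^2$ and $\det(I-\frac12A)=\prod_j(1+\frac14\omega_j^2)\ge1$. Define

$$\nu(A)=2\sqrt{\det(I-\tfrac12A)-1}.$$

Expanding the product shows that

$$\|A\|_{\rm c}\le\nu(A),\qquad\nu(tA)\le t\,\nu(A)\quad(0\le t\le1).\tag{16}$$

The first inequality of Assumption 3 has an analogue for $\nu$ that always holds. Its proof uses the known Schur complement form of the Cayley retraction (see, e.g., [8, Section 2.3]).

**Lemma 4** *If $y=\phi_{\rm ct}(A)x$ with $A\in\mathfrak{so}(n)$, then $\xi=R_x^{-1}(y)$ exists and $\nu(W_\xi)\le\nu(A)$.*

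*Proof.* By (3), we may assume that $x$ is represented by the matrix $X$ formed by the first $p$ columns of $I$. Let $Y=\phi_{\rm ct}(A)X$ and write

$$A=\begin{pmatrix}S&-C^\top\\C&D\end{pmatrix},\qquad W=\begin{pmatrix}\tilde S&-\tilde C^\top\\\tilde C&0\end{pmatrix},$$

where $\tilde C=(I-\frac12D)^{-1}C$ and $\tilde S=S-\frac14\tilde C^\top D\tilde C$. In both $I-\frac12A$ and $I-\frac12W$, the Schur complement of the lower right block is $K=I-\frac12\tilde S+\frac14\tilde C^\top\tilde C$. Block elimination gives

$$\tfrac12(X+Y)=(I-\tfrac12A)^{-1}X=\begin{pmatrix}I\\\frac12\tilde C\end{pmatrix}K^{-1}=(I-\tfrac12W)^{-1}X.$$

Hence $Y=\phi_{\rm ct}(W)X$, and

$$\frac{2^p}{\det(I+X^\top Y)}=\det K=\det(I-\tfrac12W)=\frac{\det(I-\frac12A)}{\det(I-\frac12D)}\le\det(I-\tfrac12A).\tag{17}$$

On $\mathrm{St}(n,p)$, the matrices $W_\xi$ are exactly the skew-symmetric matrices with zero lower right block. Since $Y$ determines $K$, $\tilde C$ and thus $\tilde S$, the preimage $\xi$ is unique and $W_\xi=W$. The claim follows from (17).

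On $\mathrm{Gr}(n,p)$, let $\theta_j\in[0,\frac\pi2]$ be the principal angles between $x$ and $y$. If $\xi$ has singular values $\omega_j$, then $\phi_{\rm ct}(W_\xi)$ turns an orthonormal basis of $x$ towards $x^\perp$ through the angles $2\arctan(\omega_j/2)$, in mutually orthogonal planes. To reach $y$, these angles must be $\theta_j$ or $\pi-\theta_j$. The angles $\theta_j$ are attained by turning the principal vectors of $x$ onto those of $y$. So a least preimage exists and has $\omega_j=2\tan(\theta_j/2)$, whence

$$\det(I-\tfrac12W_\xi)=\frac{2^p}{\prod_j(1+\cos\theta_j)}.$$

Take an SVD $X^\top Y=P_1\Sigma P_2^\top$, where $\Sigma=\mathrm{diag}(\cos\theta_j)$. Hadamard's inequality gives $\det(I+X^\top Y)\le|\det(P_2+P_1\Sigma)|\le\prod_j(1+\cos\theta_j)$. The claim again follows from (17). □

For $V\in O(n)$ define $\vartheta(V)=\arccos\sqrt{\det\frac12(I+V)}\in[0,\frac\pi2]$. By (5), $\vartheta(V)<\frac\pi2$ exactly when $V=\phi_{\rm ct}(A)$ for some $A\in\mathfrak{so}(n)$, and then $\nu(A)=2\tan\vartheta(V)$.

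**Lemma 5** *Along a smooth curve in $O(n)$, the function $\vartheta$ changes by at most half the length of the curve.*

*Proof.* By continuity, it suffices to bound the derivative where $0<\vartheta<\frac\pi2$. There we write $V=\phi_{\rm ct}(A)$ and $\dot V=VH$ with $H\in\mathfrak{so}(n)$. Differentiate $\log\cos^2\vartheta=\log\det\frac12(I+V)$ and use $(I+V)^{-1}V=\frac12I+\frac14A$:

$$\nu(A)|\dot\vartheta|=|\mathrm{Tr}((I+V)^{-1}VH)|=\tfrac14|\mathrm{Tr}(AH)|\le\tfrac12\|A\|_{\rm c}\|\dot V\|_{\rm c}.$$

By (16), $|\dot\vartheta|\le\frac12\|\dot V\|_{\rm c}$. □

**Theorem 3** *Let Assumption 2 hold, and choose the stepsizes so that $\delta_k\|g_k\|_{\rm c}\le\lambda_k$ for all $k$. Then every step of Algorithm 2 is well defined. If the numbers $c_1,\dots,c_N$ given by (8) with $\kappa_k=2$ are positive, then (9) holds.*

*Proof.* We show by induction that $\xi_k=R_{Z_k}^{-1}(Y_k)$ exists, and that $r_k=\nu(W_{\xi_k})$ satisfies $r_k\le2$ and (12). Clearly $r_0=0$. Suppose $r_{k-1}\le2$. By (16),

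$$\|\eta_k\|_{\rm c}\le\nu(W_{\eta_k})\le(1-\lambda_k)r_{k-1}.$$

The curve (15) joins $V_k=Q_{Y_k}Q_{Z_k}^\top$ to $U_k$ and has length at most $\delta_k\|g_k\|_{\rm c}$. By Lemma 5,

$$\vartheta(V_k)\le\arctan\frac{(1-\lambda_k)r_{k-1}}2+\frac{\delta_k\|g_k\|_{\rm c}}2\le\arctan(1-\lambda_k)+\frac{\lambda_k}2\le\frac\pi4,$$

because $\arctan'\ge\frac12$ on $[0,1]$. Since $Y_k=V_kZ_k$, Lemma 4 shows that $\xi_k$ exists and $r_k\le2\tan\vartheta(V_k)\le2$. As $\tan'\le2$ on $[0,\frac\pi4]$, the same display gives

$$r_k\le(1-\lambda_k)r_{k-1}+2\delta_k\|g_k\|_{\rm c}.$$

This completes the induction, and Lemma 3 applies. □

**Corollary 3** *Let Assumption 2 hold, and take*

$$\alpha_k=\frac1{2L},\qquad\lambda_k=\frac2{k+1},\qquad0\le\beta_k-\alpha_k\le\frac{\lambda_k}{\max\{16L,\|g_k\|_{\rm c}\}}.$$

*Then Algorithm 2 is well defined and satisfies $\min_{k\le N}\|g_k\|_{\rm c}^2\le5L(f(Z_0)-f^*)/N$.*

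*Proof.* With $\varepsilon=\frac18$ and $\kappa_k=2$, (14) gives $c_k\ge\frac{13}{32}$. Apply Theorem 3. □

This rule uses only $L$ and the gradient $g_k$, which is computed before $\beta_k$ is needed.

## 6 Conclusions

Both convergence theorems of [14] follow from the identity $\hat Y_k=U_kZ_k$ and one potential function. For Algorithm 1 the remaining step is a triangle inequality, and no assumption on normal balls is required. For Algorithm 2, under Zhu's hypotheses, the remaining step is the resolvent identity. The same two tools also give the $\mathcal O(1/\sqrt N)$ rate for Algorithm 2 under the smoothness assumption alone, provided that the stepsizes follow the rule of Corollary 3.
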